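# Sample Complexity of Learning Sums of Independent Random Variables with Known or Unknown Sparse Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of independent random variables are among the most studied classes in distribution learning. In 2018, De, Long and Servedio considered sums of arbitrarily many variables whose values lie in a common set of $k$ integers from $\{0,\dots,M\}$. They proved that $(1/\epsilon)^{2^{O(k^2)}}\log\log M$ samples suffice for total variation error $\epsilon$ when the set is known, and that $\Omega(\log\log M)$ samples are necessary. This left a doubly exponential gap in $k$ and did not determine the exponent of $1/\epsilon$.

In this work, we close both gaps. Let $\Gamma=k\exp\sqrt{\log k\,\log(1/\epsilon)}$. We show that $O(k\log\log M+\Gamma^{O(1)})/\epsilon^2$ samples suffice, even for proper agnostic learning. When the support is unknown, $\log M$ replaces $\log\log M$. For large $M$, we prove that the first term is optimal up to an absolute constant in both models, and that a term $\Gamma^{\Omega(1)}$ is necessary for $\epsilon\ge2^{-k}$. In the same range of $\epsilon$, we find that the sample complexity of Poisson multinomial distributions is $\Gamma^{\Theta(1)}/\epsilon^2$.

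**Contents.** 1 Introduction · 2 Upper Bounds · 3 Minimax Lower Bounds · 4 Some Theoretical Examples · 5 Conclusions · A Proofs of Section 2 · B Proofs of Section 3

## 1 Introduction

Estimating a structured distribution from independent draws is a basic task in statistics and learning theory [KMR+94, DL01]. The learner is told a class containing the target and must return a hypothesis within total variation (TV) distance $\epsilon$ of it. One may ask for a fast algorithm, or for the least number of samples with which the task is possible at all. This paper addresses the second question.

Sums $S=X_1+\dots+X_N$ of independent, non-identically distributed variables are a natural test case. Their number of parameters grows with $N$, yet their sample complexity often does not. This was proved for Bernoulli summands in [DDS12], and for summands in $\{0,\dots,k-1\}$ in [DDO+13, DKS16a]. When the summands are standard basis vectors of $\mathbb Z^k$, the law of $S$ is called a *Poisson multinomial distribution* (PMD). Two incomparable bounds are known for PMDs: $\mathrm{poly}(k/\epsilon)$ samples [DKT15], and $(k\log(1/\epsilon))^{O(k)}/\epsilon^2$ samples [DDKT16, DKS16c].

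**Sparse collective support.** De, Long and Servedio [DLS18] let the summands take values in an arbitrary $k$-element set $A\subseteq\{0,\dots,M\}$. Such an *$A$-sum* is a linear image of a PMD, but the learner does not see how often each value was used. Covering arguments give polynomial bounds if a factor $\log N$ is allowed [DDS12, DKT15]. For bounds that hold for every $N$, the arithmetic of $A$ matters. It is proved in [DLS18] that $\mathrm{poly}(1/\epsilon)$ samples suffice for $k=3$, while for $k\ge4$ the sample complexity lies between
$$\Omega(\log\log M)\qquad\text{and}\qquad(1/\epsilon)^{2^{O(k^2)}}\log\log M .$$
If $A$ is unknown, their lower bound becomes $\Omega(\log M)$ and their upper bound grows by $O(k\log M/\epsilon^2)$.

These results determine the dependence on $M$ for constant $k$ and $\epsilon$. Kalavasis, Stavropoulos and Zampetakis [KSZ22], who study structured summands of unbounded support, point out the doubly exponential dependence on $k$. To our knowledge, it has remained open whether a polynomial dependence is possible, and whether the exponent of $1/\epsilon$ must grow with $k$.

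### 1.1 Summary of Results

Throughout, let
$$\Gamma\triangleq k\exp\sqrt{\log k\,\log(1/\epsilon)}.$$
For every $\gamma>0$ we have $\Gamma\le k^{1+1/(4\gamma)}\epsilon^{-\gamma}$.

**Upper Bounds**: Theorem 2.5 shows that $A$-sums are learnable from
$$O\!\left(\frac{k\log\log M+\Gamma^{O(1)}}{\epsilon^2}\right)\qquad\text{or}\qquad O\!\left(\frac{k\log M+\Gamma^{O(1)}}{\epsilon^2}\right)$$
samples, according to whether $A$ is known or unknown. The term $\Gamma^{O(1)}$ can be replaced by $\widetilde O(k^{10}\epsilon^{-1/3})$, or by $O(\log^k(1/\epsilon))$ for fixed $k$.

**Lower Bounds**: Theorem 3.5 shows that both $k\log\log M/\epsilon^2$ and $k\log M/\epsilon^2$ are optimal up to absolute constants. It also shows that a term $\Gamma^{\Omega(1)}/\epsilon^2$ is necessary when $\epsilon\ge2^{-k}$.

**Theoretical Examples**: Section 4 applies these results to weighted Bernoulli sums and to PMDs. In particular, PMDs are learnable from $k^{O(1/\gamma)}\epsilon^{-2-\gamma}$ samples for every $\gamma\in(0,1)$, but not from $\mathrm{poly}(k,\log(1/\epsilon))/\epsilon^2$ samples.

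The rest of this section gives the background and the formal setting. Sections 2 and 3 state the results and outline their proofs, Section 4 gives examples, and Section 5 lists open problems. Complete proofs are in the appendices.

### 1.2 Preliminaries: Sample Compression

We use a special case of the compression schemes of Ashtiani et al. [ABH+18].

**Definition 1.1 (Two-Sample Compression).** A class $\mathcal F$ of discrete distributions admits *$(t,\epsilon)$-compression* if one can assign to each pair $(x,x')$ a list of at most $e^t$ distributions so that the following holds. For every $f\in\mathcal F$, with probability at least $0.95$ over independent $x,x'\sim f$, the list contains a distribution within TV distance $\epsilon$ of $f$.

**Theorem 1.2 (Minimum distance estimate, [DL01, Chapter 6]).** *Given distributions $f_1,\dots,f_K$ and $O(\log(K/\delta)/\epsilon^2)$ samples from an arbitrary $P$, a deterministic rule selects $j$ such that $\mathsf{TV}(f_j,P)\le3\min_i\mathsf{TV}(f_i,P)+\epsilon$ with probability at least $1-\delta$.*

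Write $\mathrm{opt}\triangleq\inf_{f\in\mathcal F}\mathsf{TV}(f,P)$. The next corollary follows the argument of [ABH+18].

**Corollary 1.3.** *Suppose $\mathcal F$ admits $(t,\epsilon)$-compression with $\epsilon\le0.01$. Then $O((t+\log(1/\delta))/\epsilon^2)$ samples from an arbitrary $P$ suffice to find $\widetilde f\in\mathcal F$ with $\mathsf{TV}(\widetilde f,P)\le3\,\mathrm{opt}+10\epsilon$, with probability at least $1-\delta$.*

*Proof.* We may assume $\mathrm{opt}<1/3$. Fix $f\in\mathcal F$ within $\mathrm{opt}+\epsilon$ of $P$. A pair drawn from $P$ yields a list that succeeds for $f$ with probability at least $0.95-2(1/3+\epsilon)>1/4$. Merge the lists of $O(\log(1/\delta))$ pairs. Replace each candidate by a member of $\mathcal F$ within $\epsilon$ of it, and discard it if there is none. With probability at least $1-\delta/2$, some candidate is now within $\mathrm{opt}+3\epsilon$ of $P$. Apply Theorem 1.2 to fresh samples. ∎

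### 1.3 Notations

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

Distributions on $\mathbb Z^d$ are elements of $\ell^1(\mathbb Z^d)$, whose norm is $\|\cdot\|$. Thus $\mathsf{TV}(f,f')=\frac12\|f-f'\|$. Products in $\ell^1$ are convolutions, $z^x$ is the point mass at $x$, and $1=z^0$. The Fourier transform is $\widehat h(\theta)=\sum_xh(x)e^{i\langle\theta,x\rangle}$, and $|t|_\circ$ is the distance from $t$ to $2\pi\mathbb Z$.

For $h\in\ell^1(\mathbb Z)$ and nonzero $g\in\mathbb Z^d$, we write $h^{[g]}$ for the image of $h$ under $x\mapsto xg$. It has norm $\|h\|$ and transform $\widehat h(\langle\theta,g\rangle)$. The law $\mathrm{Bin}(K,1/2)$ is denoted by $B_K$.

### 1.4 Formal Problem Definition

Let $A=\{a_1,\dots,a_k\}\subset\mathbb Z^d$. An *$A$-sum* is the law of $S=X_1+\dots+X_N$, where $N$ is arbitrary and the $X_i$ are independent and $A$-valued. We assume $k\ge2$ and $M\ge16$, and consider three classes.

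**Known Support**: all $A$-sums for one given set $A\subseteq\{0,\dots,M\}$ of size at most $k$.

**Unknown Support**: the union of these classes over all such $A$.

**PMDs**: all $A$-sums, where $A$ is the standard basis of $\mathbb Z^k$.

The sample complexity of a class is the least $n$ such that some $n$-sample learner has TV error at most $\epsilon$ with probability at least $9/10$ on every member. We denote the three sample complexities by $n_{\rm kn}$, $n_{\rm un}$ and $n_{\rm pmd}$, where $n_{\rm kn}$ is for the worst $A$. Our learners are not told $N$, and our lower bounds hold even for learners that are.

## 2 Upper Bounds

We describe an $A$-sum by three pieces of information: a set of frequencies on which it is concentrated, its shape up to translation, and its location. Section 2.1 treats the first and Section 2.2 the other two. Section 2.3 combines them.

In Sections 2.1 and 2.2 we assume $\epsilon\le10^{-3}$. Put
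$$\ell\triangleq k+\log(1/\epsilon),\qquad\lambda\triangleq C_0\ell,$$
where $C_0$ is a sufficiently large absolute constant. Fix a representation of each $A$-sum, and let $p_{iu}=\mathbb P(X_i=a_u)$. An edge $uv$ of the complete graph on $[k]$ has *weight* and *step*
$$w_{uv}\triangleq\sum_ip_{iu}p_{iv},\qquad g_{uv}\triangleq a_v-a_u .$$
The Laplacian of this graph is the covariance matrix of the underlying PMD, a fact also exploited in [DDKT16].

### 2.1 Low-Frequency Frames

For $0<\rho\le1$, let $V_\rho$ be the de la Vallée Poussin kernel on $\mathbb Z$. Its transform is $1$ for $|t|_\circ\le\rho$, is $0$ for $|t|_\circ\ge2\rho$, and is linear in between.

**Definition 2.1 (Frame).** A *frame* is a spanning tree $T$ on $[k]$ with a radius $\rho_e\in\{2,1,\frac12,\frac14,\dots\}$ on each edge. Its *filter* is
$$\Phi\triangleq\prod_{e\in T:\ \rho_e\le1}V_{\rho_e}^{[g_e]}.$$
The frame *fits* an $A$-sum $f$ if

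- (F1) $T$ is a maximum-weight spanning tree, and $w_e\rho_e^2\le4\lambda$ for all $e\in T$;
- (F2) $\|f-\Phi f\|\le\epsilon$.

Since $N$ is unbounded, there are infinitely many relevant frames. Two samples reduce them to a short list.

**Proposition 2.2 (Few Frames).** *Given $A$, one can assign to each pair $(x,x')$ a list of frames such that every $A$-sum $f$ has a fitting frame that is listed with probability at least $0.99$ over independent $x,x'\sim f$. The logarithm of the list size is $O(k\log\log M+k\ell)$ if $A\subseteq\{0,\dots,M\}$, and $O(k\ell)$ for PMDs.*

*Sketch of proof.* An edge of weight $w_e$ supplies a binomial component with about $w_e$ trials, which suppresses frequencies with $|\theta g_e|_\circ\gg w_e^{-1/2}$. The surviving frequencies form a Bohr set. On the integers, every frequency in this set is close to a multiple of $2\pi/|g_{e^*}|$, where $e^*$ is the heaviest edge. As a result, any radius below about $1/M$ can be reduced to at most about $M$ times the smallest radius without changing the set. Each radius then has $O(\log M)$ possible values relative to the smallest one, which we estimate from $|x-x'|$. ∎

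This step plays the role of the mixing theorem of [DLS18], which treats components of very large variance.

### 2.2 Sample Compressibility of $A$-Sums

For an integer $r\ge2$, define
$$D_r\triangleq k\ell\left[\binom{k+r-1}{r}+k^5\ell\left(\frac{k^5\ell}{\epsilon}\right)^{2/(r-1)}\right],\qquad D\triangleq\min_{r\ge2}D_r .$$

**Proposition 2.3 (Few Shapes).** *The $A$-sums fitted by a given frame can be split into $e^{O(D)}$ groups so that any $f,f'$ in the same group satisfy $\|f-z^tf'\|\le7\epsilon$ for some $t\in\mathbb Z^d$.*

*Sketch of proof.* On functions whose spectrum lies in the support of the filter, translation by $g_e$ is within $O(\rho_e)$ of the identity in operator norm. After centering at their modes, all but a few summands therefore act as operators close to the identity. We record the exceptional summands individually. For the others, we record the terms of degree at most $r$ in the logarithm of their product. ∎

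Moment matching for such sums goes back to [Roo00, DP15], and expansions of the logarithm around the modes appear in [DKS16c]. Here the expansion converges in the $\ell^1$ operator norm. This avoids the loss, exponential in $k$, of converting pointwise Fourier estimates to TV.

It remains to find the translation $t$. One sample equals $t$ plus a noise term distributed approximately as $f'$. We encode a rounded copy of this noise and subtract it. Boushehrian and Najafi [BN25] use the same device to compress noisy samples. Our rounding is done in the hidden coordinates defined by $T$.

**Claim 2.4 (Quantizing the Hidden Counts).** *If some frame fits $f'$, there is a set $\mathcal Y\subset\mathbb Z^d$ of size $e^{O(k\ell)}$ with the following property. With probability at least $0.99$ over $y\sim f'$, some $\bar y\in\mathcal Y$ satisfies $\|z^{y-\bar y}f'-f'\|\le4\epsilon$.*

### 2.3 TV-Learnability of $A$-Sums

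**Theorem 2.5 (Main Result).** *Let $\epsilon,\delta\in(0,1/2)$, and let $\mathcal F$ be one of the classes in Section 1.4. There is a deterministic learner that, given*
$$n=O\!\left(\frac{\Lambda+D+\log(1/\delta)}{\epsilon^2}\right),\qquad\Lambda=\begin{cases}k\log\log M&\text{for known support},\\k\log M&\text{for unknown support},\\0&\text{for PMDs},\end{cases}$$
*samples from an arbitrary distribution $P$ on $\mathbb Z^d$, outputs $\widetilde f\in\mathcal F$ with $\mathsf{TV}(\widetilde f,P)\le3\,\mathrm{opt}+\epsilon$ with probability at least $1-\delta$. Moreover,*
$$D\le C\,\Gamma^C,\qquad D=\widetilde O(k^{10}\epsilon^{-1/3}),\qquad D=O_k(\log^k(1/\epsilon)).$$

All statements of this section are proved in Appendix A.

## 3 Minimax Lower Bounds

Throughout this section we assume
$$\epsilon\le\epsilon_0\qquad\text{and}\qquad\log M\ge Ck^3\log(1/\epsilon),\tag{1}$$
where $\epsilon_0$ is a small and $C$ a large absolute constant.

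### 3.1 Hard Families

As in [DLS18], a very wide binomial with step $Q$ hides everything except the residue modulo $Q$. We construct many residue distributions that differ from uniform mainly at a few frequencies. For $f$ on $\mathbb Z_Q$, write $\widehat f(\xi)=\sum_xf(x)e^{2\pi i\xi x/Q}$.

**Definition 3.1 (Ripple).** A distribution $f$ on $\mathbb Z_Q$ is an *$(m,\beta)$-ripple* with frequencies $\xi_1,\dots,\xi_m$ if $\widehat f$ is real and

- (R1) $\widehat f(\xi_j)\ge\beta$ for all $j$, and $|\widehat f(\xi)|\le\beta/2$ for $\xi\notin\{0,\pm\xi_1,\dots,\pm\xi_m\}$;
- (R2) $\sum_{\xi\ne0}\widehat f(\xi)^2\le C_2m\beta^2$;
- (R3) $\sum_j\nu_j\xi_j\ne0$ for every integer vector $\nu$ with $1\le\|\nu\|_1\le4$.

Here $C_2$ is a large absolute constant. Two ripples are *apart* if at least $m/8$ frequencies of one are not, up to sign, frequencies of the other.

We set $\beta=C_3\epsilon/\sqrt m$. The constants are chosen in the order $C_2$, $C_3$, $\epsilon_0$.

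**Claim 3.2 (Ripples Are Hard to Learn).** *Suppose a class contains $K\ge3$ sums, each over a support set containing $0$ and $Q$, whose laws modulo $Q$ are pairwise apart $(m,\beta)$-ripples. Then its sample complexity is at least $c\log K/\epsilon^2$.*

**Proposition 3.3 (Many Ripples).** *Under (1), such families exist with*

1. *$\log K\ge ck\log\log M$ in a known-support class, if $k\ge4$;*
2. *$\log K\ge ck\log M$ in the unknown-support class, if $k\ge3$.*

*Sketch of proof.* Part 1 develops the continued-fraction construction of [DLS18]. By tuning two variances, we make any one convergent the dominant frequency, with amplitude about $\beta$. We then combine $\Theta(k)$ copies by the Chinese remainder theorem. For part 2, we reduce a product of binomials modulo an almost cubic lattice with cyclic quotient. There are $M^{\Omega(k)}$ ways to do this with the same quotient group. ∎

The remaining term is present even when all the counts are observed.

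**Proposition 3.4 (The Cost of Higher Moments).** *Under (1), if $1\le r<k$ and $\epsilon\le k^{-Cr^2}$, then $n_{\rm pmd}$ and $n_{\rm kn}$ are at least $c^r\binom{k-1}{r}/\epsilon^2$.*

**Theorem 3.5 (Main Result).** *Under (1):*

1. *$n_{\rm kn}\ge ck\log\log M/\epsilon^2$ for $k\ge4$;*
2. *$n_{\rm un}\ge ck\log M/\epsilon^2$ for $k\ge3$;*
3. *if $\epsilon\ge2^{-k}$, then $n_{\rm kn}$, $n_{\rm un}$ and $n_{\rm pmd}$ are all at least $c\,\Gamma^c/\epsilon^2$.*

All statements of this section are proved in Appendix B.

### 3.2 Discussion and Limitations

**Remark 3.6.** Our upper bounds are information-theoretic. For fixed $k$, the known-support algorithm of [DLS18] runs in polynomial time, and we make no such claim. For known support with $k=3$, their bound is independent of $M$ and is not implied by ours.

**Remark 3.7.** The terms involving $M$ are determined up to absolute constants. The exponents of $\Gamma$ in Theorems 2.5 and 3.5 differ. Some restriction such as $\epsilon\ge2^{-k}$ is needed in part 3, because $D$ is polylogarithmic in $1/\epsilon$ for fixed $k$.

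## 4 Some Theoretical Examples

### 4.1 Weighted Sums of Bernoulli Variables

Consider $\sum_ic_iZ_i$, where the $Z_i$ are independent Bernoulli variables and the weights come from a set of $k-1$ integers in $[M]$. The bound of [DDS12] for known weights grows with $\log N$.

**Corollary 4.1.** *Let $k\ge4$, and assume (1) and $k\log\log M\ge D$. Uniformly in $N$, the worst-case sample complexity of these sums is $\Theta(k\log\log M/\epsilon^2)$ when the set of weights is known, and $\Theta(k\log M/\epsilon^2)$ when it is not.*

*Proof.* The upper bounds follow from Theorem 2.5. The proofs of Claim 3.2 and Proposition 3.3 use only weighted Bernoulli sums, so the lower bounds apply. ∎

### 4.2 Poisson Multinomial Distributions

**Corollary 4.2.** *For $2^{-k}\le\epsilon\le\epsilon_0$,*
$$c\,\Gamma^c/\epsilon^2\le n_{\rm pmd}\le C\,\Gamma^C/\epsilon^2 .$$

This is immediate from Theorems 2.5 and 3.5. The upper bound holds for all $\epsilon<1/2$. Hence a polynomial dependence on $k$ is compatible with any exponent of $1/\epsilon$ above $2$. At $\epsilon=2^{-k}$, the lower bound gives $\epsilon^2n_{\rm pmd}\ge\exp(\Omega(\sqrt{k\log k}))$. This rules out a bound of the form $\mathrm{poly}(k,\log(1/\epsilon))/\epsilon^2$.

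## 5 Conclusions

Sums with a collective support of size $k$ are learnable with polynomial dependence on $k$ and almost quadratic dependence on $1/\epsilon$, however many summands they have. For large $M$, each element of the support costs $\Theta(\log\log M/\epsilon^2)$ samples if it is known and $\Theta(\log M/\epsilon^2)$ if it is not. The remaining cost is independent of $M$ and already arises for PMDs.

### 5.1 Open Problems

- Can the bounds of Theorem 2.5 for known support be attained in polynomial time for fixed $k$?
- What is the exact order of $n_{\rm pmd}$, including for $\epsilon<2^{-k}$?
- Which arithmetic invariant of an individual set $A$ determines its sample complexity?

## A Proofs of Section 2: Upper Bounds

### A.1 Auxiliary Lemmas

**Lemma A.1.** *There is an absolute constant $C_1\ge4$ such that:*

1. *$\|V_\rho\|\le C_1$ for $0<\rho\le1$;*
2. *$\|(1-V_\rho)B_K\|\le Ce^{-cK\rho^2}$ for $0<\rho\le1$;*
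3. *for any $\rho>0$, if $h\in\ell^1(\mathbb Z^d)$ and $\widehat h(\theta)=0$ whenever $|\langle\theta,g\rangle|_\circ>2\rho$, then $\|(z^g-1)h\|\le C_1\rho\|h\|$.*

*Proof.* Let $h$ be a sequence on $\mathbb Z$ with Lipschitz transform, and let $\rho\le1$. Cauchy–Schwarz with weights $1+\rho^2x^2$, followed by Parseval's identity, gives the Carlson–Beurling inequality
$$\|h\|^2\le\frac C\rho\int_{-\pi}^{\pi}\left(|\widehat h|^2+\rho^2|\widehat h'|^2\right).\tag{2}$$
Part 1 follows at once.

For part 2, part 1 lets us assume $K\rho^2\ge1$. We may also take $K$ even, since $B_K=B_{K-1}B_1$. After centering $B_K$, the transform to be bounded is $\widehat h(t)=(1-\widehat V_\rho(t))\cos^K(t/2)$. It vanishes for $|t|\le\rho$. For $\rho<|t|\le\pi$, the inequality $\cos(t/2)\le e^{-t^2/8}$ gives
$$|\widehat h|+\rho|\widehat h'|\le(2+Kt^2)e^{-Kt^2/16}\le Ce^{-Kt^2/20}.$$
Now apply (2).

Part 3 is trivial for $\rho>1/2$. Otherwise $h=V_{2\rho}^{[g]}h$. The transform of $(z^1-1)V_{2\rho}$ is $O(\rho)$, has derivative $O(1)$, and is supported on an interval of length $8\rho$. By (2), this kernel has norm $O(\rho)$. ∎

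**Lemma A.2.** *For every $A$-sum $f$, every edge $e$ and $0<\rho\le1$,*
$$\big\|(1-V_\rho^{[g_e]})f\big\|\le Ce^{-cw_e\rho^2},\qquad\max_xf(x)\le\frac{C}{1+\sqrt{w_e}} .$$

*Proof.* Let $e=uv$. Since $p_{iu}p_{iv}\le\min(p_{iu},p_{iv})$, the law of $X_i$ is a mixture in which the uniform law on $\{a_u,a_v\}$ has weight $2p_{iu}p_{iv}$. Thus $f$ is a mixture of translates of $B_K^{[g_e]}$, where $K$ is a sum of independent indicators with mean $2w_e$. The Chernoff bound gives $\mathbb P(K<w_e)\le e^{-w_e/4}$. Apply Lemma A.1 and $\max_xB_K(x)\le C/(1+\sqrt K)$. ∎

We also use two facts about a maximum-weight spanning tree $T$. First, by the exchange property,
$$w_{uv}\le w_e\quad\text{for every edge $e$ on the path in $T$ from $u$ to $v$.}\tag{3}$$
Second, root $T$ at vertex $1$ and orient its edges away from the root. Let $Y_e$ count the summands whose value is indexed by a vertex below $e$. Its variance is the total weight across the cut defined by $e$. Hence, by (3),
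$$S=Na_1+\sum_{e\in T}Y_eg_e,\qquad w_e\le\operatorname{Var}Y_e\le k^2w_e.\tag{4}$$

### A.2 Proof of Proposition 2.2

**Step 1: fitting frames.** Let $T$ be a maximum-weight spanning tree. If $w_e<\lambda$, set $\rho_e=2$. Otherwise let $\rho_e\le1$ be the smallest power of two with $w_e\rho_e^2\ge\lambda$. Then (F1) holds, and $1/\rho_e$ is within a factor $C\sqrt\lambda$ of $1+\sqrt{w_e}$.

Let $\Phi^-=\prod_{e:\rho_e\le1}V_{\rho_e/2}^{[g_e]}$. Its transform is supported in the Bohr set
$$\mathcal B=\{\theta:\ |\langle\theta,g_e\rangle|_\circ\le\rho_e\text{ for all $e\in T$ with }\rho_e\le1\}.$$
Telescoping the product and using Lemmas A.1 and A.2 gives $\|f-\Phi^-f\|\le kC_1^k\cdot Ce^{-c\lambda}$.

Now take any frame on $T$ with radii $\widetilde\rho_e\le\rho_e$ whose filter satisfies $\widehat\Phi=1$ on $\mathcal B$. Then $\Phi\Phi^-=\Phi^-$, so
$$\|f-\Phi f\|=\|(1-\Phi)(f-\Phi^-f)\|\le(1+C_1^k)\,kC_1^k\cdot Ce^{-c\lambda}\le\epsilon$$
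when $C_0$ is large. Every such frame therefore fits $f$. In particular, $(T,\rho)$ does.

**Step 2: integer supports.** Let $\overline M$ be the least power of two that is at least $M$. Let $e^*\in T$ be a heaviest edge, with weight $w_*$ and radius $\rho_*$, and put $q=|g_{e^*}|$. Define
$$\widetilde\rho_e=\begin{cases}\overline M\rho_*&\text{if }\overline M\rho_*<\rho_e\le1/\overline M,\\\rho_e&\text{otherwise.}\end{cases}$$
Consider an edge in the first case and $\theta\in\mathcal B$. We can write $\theta=2\pi j/q+\tau$ with $j\in\mathbb Z$ and $|\tau|\le\rho_*/q$. Then $|\tau g_e|\le\overline M\rho_*$, so
$$|2\pi jg_e/q|_\circ\le\rho_e+\overline M\rho_*\le2/\overline M<2\pi/q .$$
This forces $q\mid jg_e$, and hence $|\theta g_e|_\circ\le\widetilde\rho_e$. By Step 1, the frame $(T,\widetilde\rho)$ fits $f$.

Each $\widetilde\rho_e$ is a power of two in $[\rho_*,\overline M\rho_*]\cup(1/\overline M,2]$. Given $\rho_*$, there are thus at most $k^k(C\log M)^k$ possible frames.

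To locate $\rho_*$, note that $\operatorname{Var}S=\sum_{u<v}w_{uv}g_{uv}^2\le k^2M^2w_*$. By Chebyshev's inequality and the second bound of Lemma A.2, with probability at least $0.99$,
$$c(1+\sqrt{w_*})\le1+|x-x'|\le CkM(1+\sqrt{w_*}).$$
This leaves $O(\log(kM\lambda))$ values of $\rho_*$. Listing all the corresponding frames gives the stated size.

**Step 3: PMDs.** Use the frame $(T,\rho)$. Given $T$, the two samples reveal their counts $Y_e$ and $Y'_e$. Each $Y_e$ is a $\{0,1\}$-sum whose only weight is $\operatorname{Var}Y_e$. By (4), Chebyshev's inequality and Lemma A.2, with probability at least $1-1/(100k)$,
$$ck^{-1}(1+\sqrt{w_e})\le1+|Y_e-Y'_e|\le Ck^{3/2}(1+\sqrt{w_e}).$$
This leaves $O(\log(k\lambda))$ values for each radius. Over all trees, the list has size at most $k^k(C\log(k\lambda))^k=e^{O(k\ell)}$. ∎

### A.3 Proof of Proposition 2.3

Fix the frame $(T,\rho)$ and $r\ge2$. Let $\mathcal X$ be the set of $h\in\ell^1(\mathbb Z^d)$ whose transform vanishes unless $|\langle\theta,g_e\rangle|_\circ\le2\rho_e$ for all $e\in T$. This is a closed ideal containing $\Phi$. Convolutions act on it as commuting bounded operators, and translations act as isometries.

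Put $\Delta_{uv}=z^{g_{uv}}-1$. By Lemma A.1(3) and telescoping along $T$, its operator norm on $\mathcal X$ is at most
$$b_{uv}\triangleq C_1\sum_{e\in\mathrm{path}(u,v)}\rho_e .$$
These numbers depend only on the frame. For any fitted sum, (3) and (F1) give $w_{uv}b_{uv}^2\le4C_1^2k^2\lambda$.

**Step 1: large and small summands.** Let $u_i$ maximize $p_{iu}$, so that $p_{iu_i}\ge1/k$. The law of $X_i$ is $z^{a_{u_i}}(1+E_i)$, where
$$E_i=\sum_{v\ne u_i}p_{iv}\Delta_{u_iv}\qquad\text{has operator norm at most}\qquad s_i\triangleq\sum_{v\ne u_i}p_{iv}b_{u_iv}.$$
By Cauchy–Schwarz,
$$\sum_is_i^2\le\sum_i\sum_{v\ne u_i}p_{iv}b_{u_iv}^2\le k\sum_{u\ne v}w_{uv}b_{uv}^2\le H\triangleq4C_1^2k^5\lambda.\tag{5}$$
Set $\eta=\frac12(\epsilon/H)^{1/(r-1)}\le\frac12$. Call $i$ *small* if $s_i\le\eta$, and *large* otherwise. There are at most $N_0=H/\eta^2$ large indices.

**Step 2: the logarithm.** Let $\mu_{uv}$ be the sum of $p_{iv}$ over small $i$ with $u_i=u$. By (5), $\sum_{u\neq v}\mu_{uv}b_{uv}^2\le H$. Put $\nu_{uv}=\lfloor\mu_{uv}\rfloor$ if $b_{uv}\le\eta$, and $\nu_{uv}=0$ otherwise. Define an operator on $\mathcal X$ by
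$$\Psi=\sum_{i\text{ small}}\log(1+E_i)-\sum_{u\ne v:\ b_{uv}\le\eta}\nu_{uv}\log(1+\Delta_{uv}).$$
Each logarithm is a norm-convergent power series. Since $1+\Delta_{uv}$ is a translation, $e^\Psi$ is convolution by a translate $G$ of the law of the sum of the small summands.

Expand $\Psi$ formally in the contractions $y_{uv}=\Delta_{uv}/b_{uv}$. In degree one, the absolute values of the coefficients sum to
$$\sum_{u\ne v}(\mu_{uv}-\nu_{uv})b_{uv}\le k^2+H/\eta .$$
In degree $j\ge2$, they sum to at most
$$\frac1j\Big(\sum_{i\text{ small}}s_i^j+\sum_{u\ne v}\nu_{uv}b_{uv}^j\Big)\le H\eta^{j-2}.$$
The terms of degree above $r$ therefore have total operator norm at most $2H\eta^{r-1}\le\epsilon$.

Every monomial uses variables $y_{uv}$ with a single first index $u$. So the coefficients of degree at most $r$ form a vector of dimension at most $k\binom{k+r-1}{r}$. Its $\ell^1$ norm is at most $3H/\eta$.

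**Step 3: the groups.** Partition this $\ell^1$ ball into cells of diameter at most $\epsilon$. Partition the probability simplex in $\mathbb R^k$ into cells of $\ell^1$ diameter at most $\epsilon/(N_0C_1^k)$. Label each fitted sum by the cell of its coefficient vector and by the list of cells of its large summands. Since $\log(H/(\eta\epsilon))=O(\ell)$, the usual volume bound shows that the logarithm of the number of labels is
$$O\!\left(k\ell\binom{k+r-1}{r}+k\ell N_0\right)=O(D_r).$$

Let $f,f'$ have the same label. Translate them so that $f=LG$ and $f'=L'G'$, where $L,L'$ are the laws of the sums of their large summands. Translation preserves (F2). We have $\|L-L'\|\le\epsilon C_1^{-k}$ and $\|\Phi\|\le C_1^k$. Also, $\Psi'-\Psi$ has operator norm at most $3\epsilon$, and $\Phi LG'=e^{\Psi'-\Psi}\Phi f$. Therefore
$$\begin{aligned}\|f'-f\|&\le2\epsilon+\|\Phi(L'-L)G'\|+\|(e^{\Psi'-\Psi}-1)\Phi f\|\\&\le3\epsilon+(e^{3\epsilon}-1)(1+\epsilon)\le7\epsilon .\end{aligned}$$
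Choosing the best $r$ completes the proof. ∎

### A.4 Proofs of Claim 2.4 and Theorem 2.5

*Proof of Claim 2.4.* Write $y=Na_1+\sum_eY_eg_e$ as in (4). By (F1), $\operatorname{Var}Y_e\le4k^2\lambda/\rho_e^2$. So, with probability at least $0.99$,
$$|Y_e-\mathbb EY_e|\le20k^{3/2}\sqrt\lambda/\rho_e\quad\text{for all }e\in T.$$
Round $Y_e$ down to a multiple $\overline Y_e$ of $\lceil\epsilon/(C_1k\rho_e)\rceil$, and let $\bar y=Na_1+\sum_e\overline Y_eg_e$. On the event above, each $\overline Y_e$ has $O(k^{5/2}\sqrt\lambda/\epsilon)$ possible values. Let $\mathcal Y$ be the resulting set of values of $\bar y$.

Since $Y_e$ is an integer, $0\le Y_e-\overline Y_e\le\epsilon/(C_1k\rho_e)$. By Lemma A.1(3) and telescoping, $z^{y-\bar y}-1$ has operator norm at most $\epsilon$ on $\mathcal X$. Hence
$$\|(z^{y-\bar y}-1)f'\|\le\epsilon\|\Phi f'\|+2\|f'-\Phi f'\|\le4\epsilon.\qquad∎$$

*Proof of Theorem 2.5.* First let $A$ be known and $\epsilon\le10^{-3}$. For every frame, fix a representative of each group in Proposition 2.3. Given $(x,x')$, list all distributions $z^{x-\bar y}f'$, where $f'$ is a representative for a listed frame and $\bar y$ belongs to its set $\mathcal Y$. The logarithm of the list size is $O(\Lambda+D)$.

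Let $f$ be an $A$-sum. Its frame from Proposition 2.2 is listed with probability at least $0.99$. Let $f'$ represent its group, so that $\|f-z^tf'\|\le7\epsilon$ for some $t$. Neither $f'$ nor $t$ depends on the samples.

The law of $x-t$ is within TV distance $3.5\epsilon$ of $f'$. By Claim 2.4, with probability at least $0.99-3.5\epsilon$, some $\bar y$ satisfies $\|z^{x-\bar y}f'-z^tf'\|\le4\epsilon$. This candidate is within TV distance $6\epsilon$ of $f$. Thus the class admits $(O(\Lambda+D),6\epsilon)$-compression.

For unknown support, merge the lists over the at most $(M+1)^k$ choices of $A$. In all cases, apply Corollary 1.3 and rescale $\epsilon$ by a constant. This changes $D$ by at most a constant factor.

It remains to bound $D$. We have $\binom{k+r-1}{r}\le\min\{k^r,(r+1)^{k-1}\}$ and $\ell=O(\Gamma)$. The three stated bounds follow by taking, respectively,
$$r=2+\Big\lceil\sqrt{\log(1/\epsilon)/\log k}\Big\rceil,\qquad r=7,\qquad r=1+\lceil\log(1/\epsilon)\rceil.\qquad∎$$

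## B Proofs of Section 3: Minimax Lower Bounds

We use two standard tools. First, suppose $K\ge3$ distributions are pairwise at TV distance at least $3\epsilon$, and each has KL divergence at most $\chi$ from a common distribution. An estimator with error at most $1.1\epsilon$ identifies the target. If it succeeds with probability at least $4/5$, Fano's inequality gives
$$n\chi\ge\tfrac45\log K-\log2\ge c\log K.\tag{6}$$
Second, for norms taken with respect to a probability measure $U$, Hölder's inequality applied to $|F|^{1/2}\cdot|F|^{1/2}\cdot|h|$ gives
$$\|F\|_1\ge\frac{(\mathbb E_UFh)^2}{\|F\|_2\,\|h\|_4^2}.\tag{7}$$

### B.1 Proof of Claim 3.2

Pad the sums $S_1,\dots,S_K$ with zeros so that they have equally many summands. Let $Z\sim B_L$ be independent of them. Each $S_j+QZ$ belongs to the class. As $L\to\infty$, its TV distance from $(S_j\bmod Q)+QZ$ tends to zero, and the latter can be simulated from a residue. Reducing the learner's output modulo $Q$, we obtain an estimator for the residue laws with the same sample size, error $\epsilon$, and success probability at least $4/5$.

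Let $U$ be uniform on $\mathbb Z_Q$. By (R2), every ripple has $\chi^2$ divergence, and hence KL divergence, at most $C_2m\beta^2$ from $U$.

Let $f,f'$ be apart, and let $J$ index the frequencies of $f$ that are not, up to sign, frequencies of $f'$. Put
$$F=Q(f-f'),\qquad h(x)=\sum_{j\in J}\cos(2\pi\xi_jx/Q).$$
Then $\mathbb E_UFh\ge|J|\beta/2$ by (R1), and $\|F\|_2\le2\beta\sqrt{C_2m}$ by (R2). By (R3), only terms that cancel in pairs contribute to $\mathbb E_Uh^4$, so $\|h\|_4^2\le|J|$. Now (7) and $|J|\ge m/8$ give
$$\mathsf{TV}(f,f')\ge c\beta\sqrt{m/C_2}\ge3\epsilon$$
when $C_3$ is large. Apply (6) with $\chi=C_2C_3^2\epsilon^2$. ∎

### B.2 Proof of Proposition 3.3

Let $W_L$ have law $\mathrm{Bin}(2L,1/2)-L$, with transform $\cos^{2L}(t/2)$. Modulo $Q$, the variable $bW_L$ is a $\{0,b\}$-sum, because its shift can be produced by deterministic summands. We use $\cos^2t\le e^{-t^2}$ for $|t|\le\pi/2$, and $\cos^2t\ge e^{-t^2-t^4}$ for $|t|\le1/2$.

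**Part 1, one block.** Let $u_0=0$, $u_1=1$ and $u_{l+1}=10u_l+u_{l-1}$. Then $u_l\le11^l$, and this Lucas sequence satisfies $\gcd(u_s,u_{s'})=u_{\gcd(s,s')}$. Fix $s$, and put $q=u_s$ and $p=-u_{s-1}$.

The vectors $v_l=(u_l,(-1)^lu_{s-l})$ obey the same recurrence. The pair $v_0,v_1$ is a basis of the lattice
$$\mathcal L=\{(x,y)\in\mathbb Z^2:\ y\equiv px\pmod q\}.$$
Hence so is every pair $v_l,v_{l+1}$, and
$$q=u_{l+1}u_{s-l}+u_lu_{s-l-1}\ge10u_lu_{s-l}.$$

Fix $2\le l\le s-2$, so that $u_l,u_{s-l}\le q/100$. Divide the two coordinates by $u_l$ and $u_{s-l}$. The rescaled lattice has covolume at least $10$, and $v_l$ becomes the primitive vector $(1,\pm1)$. Lattice vectors off its line have length at least $10/\sqrt2$. So every vector other than $0$ and $\pm v_l$ has squared length at least $8$.

For $\tau\ge1$, let $f$ be the law of $W_L+pW'_{L'}$ modulo $q$, with independent terms and
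$$L=\lceil\tau q^2/(\pi u_l)^2\rceil,\qquad L'=\lceil\tau q^2/(\pi u_{s-l})^2\rceil .$$
If $(x,y)\in\mathcal L$ represents $(\xi,p\xi)$ in $(-q/2,q/2]^2$, then
$$0\le\widehat f(\xi)=\cos^{2L}(\pi x/q)\cos^{2L'}(\pi y/q)\le e^{-\tau[(x/u_l)^2+(y/u_{s-l})^2]}.$$
Also $\widehat f(u_l)\ge e^{-3\tau}$. As $\tau$ grows, $\widehat f(u_l)$ decreases to zero, and each jump multiplies it by at least $0.99$. Since $\beta$ is small, we can choose $\tau$ with $\widehat f(u_l)\in[\beta,2\beta]$.

The rescaled lattice is $\sqrt2$-separated. Summing over its points $v$ gives
$$\sum_{\xi\ne0,\pm u_l}\widehat f(\xi)\le e^{-6\tau}\sum_ve^{-|v|^2/4}\le C\beta^2.\tag{8}$$

**Part 1, many blocks.** Let $m=\lfloor k/2\rfloor-1$ and $t=\lfloor\log M/(5m)\rfloor$. By (1) and Chebyshev's bound on primes, $(t,2t]$ contains $m$ distinct primes $s_1,\dots,s_m$. The numbers $q_j=u_{s_j}$ are pairwise coprime, and $Q=\prod_jq_j\le11^{2tm}\le M$.

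Identify $\mathbb Z_Q$ with $\prod_j\mathbb Z_{q_j}$. Let $A$ consist of $0$, $Q$, and two residues for each $j$. These are zero outside coordinate $j$, where they equal $1$ and $p_j=-u_{s_j-1}$. Then $|A|\le k$.

For each word $(l_1,\dots,l_m)\in\{2,\dots,t-2\}^m$, the product of the block laws is the law of an $A$-sum modulo $Q$. It is a ripple whose $j$th frequency is $u_{l_j}$ in coordinate $j$:

- (R1) holds because every other nonzero frequency, up to sign, has coefficient at most $C\beta^2$ by (8).
- (R2) holds because the sum is at most $(1+C\beta^2)^m-1$, and $m\beta^2$ is small.
- (R3) holds because $4u_{l_j}<q_j$.

Words differing in at least $m/8$ places give ripples that are apart. A greedy choice yields
$$K\ge\frac{(t-3)^m}{2^mt^{m/8}}\ge t^{m/2}$$
such words. By (1), $\log t\ge\frac12\log\log M$, which proves part 1.

**Part 2, one lattice.** Let $m=k-2$, and define $\tau$ by $\beta=e^{-\tau-1}$. Put
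$$R=\lfloor M^{1/m}/2\rfloor,\qquad R_0=\lfloor R/(100m\tau)\rfloor .$$
By (1), $R^{0.01}\ge200m\tau$, and so $R_0\ge R^{0.99}$.

Consider the $m\times m$ matrices $B$ such that $B-RI$ has entries in $[R_0]$ on and above the diagonal, ones on the subdiagonal, and zeros below it. The singular values of $B/R$ are within $1/(100\tau)$ of $1$. Hence $Q=\det B$ satisfies $(R/2)^m\le Q\le(2R)^m\le M$. Deleting the first row and last column of $B$ leaves a minor equal to $1$, so $\mathbb Z^m/B\mathbb Z^m$ is cyclic.

Choose an isomorphism from this group to $\mathbb Z_Q$, and let $b_1,\dots,b_m$ be the images of the standard basis vectors $e_1,\dots,e_m$. Let $f$ be the law of $\sum_jb_jW_L^{(j)}$ modulo $Q$, with independent terms and $L=\lceil\tau R^2/\pi^2\rceil$. The support set is $\{0,Q,b_1,\dots,b_m\}$.

The characters of the group are $x\mapsto e^{2\pi i\langle\theta,x\rangle}$, where $\theta=B^{-\top}\nu$ and $\nu\in\mathbb Z^m/B^\top\mathbb Z^m$. Choose the representative $\nu$ for which $\theta\in(-\frac12,\frac12]^m$. For $\nu\neq0$, the ratio $R|\theta|/|\nu|$ is within $1/(50\tau)$ of $1$. The corresponding Fourier coefficient therefore satisfies
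$$0\le\prod_j\cos^{2L}(\pi\theta_j)\le e^{-\tau R^2|\theta|^2}\le e^{-(\tau-1)|\nu|^2}=(e^2\beta)^{|\nu|^2}.$$
For $\nu=e_j$, the lower bound on the cosine and $R\ge200\tau$ show that the coefficient is at least $e^{-\tau-1}=\beta$.

Let $\xi_j\in\mathbb Z_Q$ be the frequency corresponding to $e_j$. The last two estimates give (R1) and (R2). The integer relations among the $\xi_j$ form the lattice $B^\top\mathbb Z^m$, whose nonzero vectors have length at least $R/2$. This gives (R3).

**Part 2, counting.** There are $R_0^{m(m+1)/2}$ matrices. Fix a value $Q$ that is the determinant of at least a $(2R)^{-m}$ fraction of them. Each of these has $\varphi(Q)\ge\sqrt{Q/2}$ isomorphisms, where $\varphi$ is Euler's function.

The tuple $(\xi_1,\dots,\xi_m)$ determines its relation lattice. It therefore determines $B$, since row $j$ of $B$ is the only lattice point within $R/10$ of $Re_j$. It then determines the isomorphism, since the $e_j$ generate the character group. So the number of distinct tuples is at least
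$$R^{0.99m(m+1)/2}\,(2R)^{-m}\,(R/2)^{m/2}/\sqrt2\ \ge\ R^{0.47m^2}\ \ge\ Q^{0.46m}.$$
At most $2^m(2m)^mQ^{m/8}\le Q^{m/4}$ tuples fail to be apart from a given one. A greedy choice gives $K\ge Q^{m/5}$. Since $\log Q\ge c\log M$, part 2 follows. ∎

### B.3 Proof of Proposition 3.4

Let $m=k-1$ and $m_r=\binom mr$. The case $N=1$ already requires $ck/\epsilon^2$ samples, by the standard bound for arbitrary distributions on $k$ points. So we may assume that $m_r$ exceeds a large constant. We describe a PMD by its first $m$ coordinates, which together with $N$ determine the last.

**Step 1: a Poisson reference.** Let $U=\mathrm{Poisson}(1)^{\otimes m}$. Write generating functions as $\mathbb E\prod_j(1+y_j)^{x_j}$. Suppose a law has generating function $e^{y_1+\dots+y_m}G(y)$, where $G=\sum_\alpha G_\alpha y^\alpha$ is a polynomial. Its density with respect to $U$ is
$$F=\sum_\alpha G_\alpha\prod_j\chi_{\alpha_j}(x_j),$$
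where the Charlier polynomials $\chi_s$ are defined by $\sum_s\chi_s(x)t^s/s!=e^{-t}(1+t)^x$. They are orthogonal under $\mathrm{Poisson}(1)$, with $\mathbb E\chi_s^2=s!$ and $\chi_1(x)=x-1$. Thus
$$\|F\|_2^2=\sum_\alpha\alpha!\,G_\alpha^2=\mathbb E|G(\zeta)|^2,\tag{9}$$
where $\zeta$ has independent standard complex Gaussian coordinates. The same identity holds for differences of such laws.

**Step 2: the family.** We use Chebyshev roots to match moments, as in [DKS16b]. Let $T_r$ be the Chebyshev polynomial of degree $r$. For $\omega\in\{-1,0,1\}$, the monic polynomial $2^{1-2r}(T_r(2x-1)+(-1)^r\omega)$ has all its roots $c_{\omega,1},\dots,c_{\omega,r}$ in $[0,1]$. Only its constant term depends on $\omega$. For $0<\gamma\le1/(2rm_rm)$, it follows that
$$\prod_{l=1}^r(1+\gamma c_{\omega,l}t)=\psi(t)+\omega\kappa t^r,\qquad\kappa=2^{1-2r}\gamma^r,$$
where $\psi(0)=1$ and $\psi$ does not depend on $\omega$.

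For each $r$-element set $J\subseteq[m]$, put $y_J=\sum_{j\in J}y_j$. For a sign vector $\omega=(\omega_J)$, or for $\omega=0$, define
$$G^\omega(y)=\prod_J\big(\psi(y_J)+\omega_J\kappa y_J^r\big).$$
This is the generating function of $rm_r$ independent summands, each equal to zero or a basis vector. Let $P_\omega$ be the law of their sum plus an independent draw from $U$, and let $F_\omega$ be its density. All $rm_r$ summands vanish with probability at least $1-r^2m_r\gamma\ge1/2$. Hence $F_0\ge1/2$.

**Step 3: divergence.** Take $\omega$ uniformly random. For $y\in\mathbb C^m$,
$$\begin{aligned}\mathbb E_\omega|G^\omega-G^0|^2&=\prod_J\big(|\psi(y_J)|^2+\kappa^2|y_J|^{2r}\big)-\prod_J|\psi(y_J)|^2\\&\le e^{\|y\|_1/m}\,\kappa^2\sum_J|y_J|^{2r}.\end{aligned}$$
The inequality follows by telescoping, since each factor in the first product is the average of $|\psi(y_J)\pm\kappa y_J^r|^2\le e^{2r\gamma\|y\|_1}$.

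We have $\mathbb E|\zeta_J|^{4r}=(2r)!\,r^{2r}$, and $\mathbb Ee^{2\|\zeta\|_1/m}\le C$ by Jensen's inequality. Put $\sigma=\kappa\,r!\sqrt{m_r}$. By (9) and Cauchy–Schwarz, $\mathbb E_\omega\|F_\omega-F_0\|_2^2\le C^r\sigma^2$. So at least half of the sign vectors satisfy
$$\mathsf{KL}(P_\omega\|P_0)\le2\|F_\omega-F_0\|_2^2\le C^r\sigma^2 .$$
Among these, choose greedily $K\ge\frac12e^{m_r/8}$ vectors with pairwise Hamming distance at least $m_r/4$.

**Step 4: separation.** Suppose two chosen vectors $\omega,\omega'$ differ in $s$ places. Let
$$h(x)=\sum_{J:\ \omega_J\ne\omega'_J}\omega_J\prod_{j\in J}(x_j-1).$$
The degree-$r$ part of $G^\omega-G^{\omega'}$ is $\kappa\sum_J(\omega_J-\omega'_J)y_J^r$. Orthogonality gives $\mathbb E_U(F_\omega-F_{\omega'})h=2\kappa\,r!\,s$ and $\|h\|_2^2=s$.

Every multilinear polynomial of degree at most $r$ satisfies $\|h\|_4^2\le4^r\|h\|_2^2$ under $U$. This is Bonami's induction. Write $h=(x_m-1)h_1+h_0$. The first four moments of $x_m-1$ are $0,1,1,4$, so
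$$\mathbb Eh^4\le6\,\mathbb Eh_1^4+8\,\mathbb Eh_1^2h_0^2+\mathbb Eh_0^4\le\big(4\|h_1\|_4^2+\|h_0\|_4^2\big)^2 .$$
Since $h_1$ has degree at most $r-1$, induction on $m$ proves the inequality.

Now (7) gives $\mathsf{TV}(P_\omega,P_{\omega'})\ge c^r\sigma$. Choose $\gamma$ so that this lower bound equals $5\epsilon$. This is possible when $\epsilon\le k^{-Cr^2}$, because the largest permitted $\gamma$ gives $\sigma\ge(8m^{r+1})^{-r}$.

Replacing each Poisson variable by $\mathrm{Bin}(L,1/L)$ and letting $L\to\infty$ approximates all the $P_\omega$ in TV by PMDs with a common number of summands. So (6) applies, and gives $n_{\rm pmd}\ge c^rm_r/\epsilon^2$.

**Step 5: integer supports.** Let $b=\lceil2m/\epsilon\rceil$, and map $x$ to $\sum_jx_jb^{j-1}$. The images are TV limits of $A$-sums for $A=\{0,1,b,\dots,b^{m-1}\}$, which lies in $\{0,\dots,M\}$ by (1). The map is injective on $\{0,\dots,b-1\}^m$. By Markov's inequality, this set has probability at least $1-\epsilon$ under every $P_\omega$. Pairwise TV distances thus remain at least $3\epsilon$, and KL divergences do not increase. Hence (6) gives the same bound for $n_{\rm kn}$. ∎

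### B.4 Proof of Theorem 3.5

Parts 1 and 2 follow from Claim 3.2 and Proposition 3.3.

For part 3, note that $n_{\rm un}\ge n_{\rm kn}$. With $C$ as in Proposition 3.4, put
$$r=\Big\lfloor\sqrt{\log(1/\epsilon)/(C\log k)}\Big\rfloor .$$
If $r=0$, or if $k$ is below an absolute constant, then $\Gamma\le k^{O(1)}$ and the bound $ck/\epsilon^2$ for $N=1$ suffices.

Otherwise, $\epsilon\ge2^{-k}$ gives $1\le r\le\sqrt k$. Therefore
$$c^r\binom{k-1}{r}\ge\left(\frac{c(k-1)}{r}\right)^r\ge k^{r/3}.$$
Finally, $r\log k\ge c\big(\log k+\sqrt{\log k\,\log(1/\epsilon)}\big)=c\log\Gamma$. Proposition 3.4 now gives the result. ∎
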